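# AN ELEMENTARY DERIVATION OF THE MASTER EQUATION FOR SMOOTH VALUE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Master equation of P.-L. Lions [14] was first found as a limit of games with many players. Bensoussan, Frehse and Yam [1] showed by a formal computation that it can also be reached from one representative agent, both in mean field type control and in mean field games, with an additive common noise. We give a short and complete proof of their result. As in [1], the value functions are assumed to be smooth. We make this hypothesis precise for measures with a finite second moment, costs of quadratic growth and Lipschitz drifts.

In a frame that moves with the common noise, the population obeys an ordinary Fokker–Planck equation, path by path. The terms due to that noise form a single Laplacian on $\mathbb R^n$, which commutes with the addition of a point mass. The proof therefore needs only finite dimensional Itô calculus, and only one derivative of the solution in the measure. It quotes neither a dynamic programming principle nor a chain rule on a space of measures.

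## 1. INTRODUCTION

The main result of [1] is not a numbered theorem. It consists of three assertions, obtained in Sections 2–4 of that paper under a smoothness hypothesis that is left unspecified.

* The value function of the control problem solves a Bellman equation, and its derivative in the measure solves a Master equation [1, (3.9), (3.12)]. These are Propositions 2 and 3 below.
* For control and for games, the Master equation decouples the system of stochastic HJB-FP equations [1, (3.16), (4.3), (4.4)]. This is Proposition 4.
* For games, the Master equation [1, (4.6)] governs the value of the representative agent at equilibrium. This is Proposition 5.

We now specify the hypothesis. The existence of smooth solutions for general data is a separate question, treated neither in [1] nor here.

**Measures.** Write $\langle\varphi,m\rangle=\int\varphi\,dm$. Fix an open interval $I\ni1$ with compact closure in $(0,\infty)$. Let $\mathcal M$ be the set of positive measures on $\mathbb R^n$ with mass $m_1\in I$ and $\|m\|^2=\langle|\xi|^2,m\rangle<\infty$. The mass is allowed to vary, as in [1]. Our functions are defined on all of $\mathcal M$, whereas [1] mostly works with densities.

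Convergence in $\mathcal M$ means weak convergence together with convergence of $\|m\|$. This topology has a countable base. It is generated by the maps $m\mapsto\langle\varphi,m\rangle$ with $\varphi=1$, $\varphi=|\xi|^2$ or $\varphi\in C_c^\infty$. For a fixed mass it is the topology of the Wasserstein distance $W_2$. The translate of $m$ by $z\in\mathbb R^n$ is denoted $\tau_zm$.

**Derivatives.** A function of $m$, of $t\in[0,T]$ and of Euclidean variables $\zeta$ has *order $k$* if it is jointly continuous and bounded by $C(1+\|m\|+|\zeta|)^k$. The derivative of $F$ in $m$ is a function $F_m(m)(\xi)$ of order 2 such that

$$F(m')-F(m)=\int_0^1\big\langle F_m(m+\theta(m'-m)),\,m'-m\big\rangle\,d\theta. \tag{1.1}$$

In particular, $F_m(m)(\xi)$ is the right derivative of $F(m+\varepsilon\delta_\xi)$ at $\varepsilon=0$. We call $F(x,m,t)$ *smooth* if:

* $F$, $\partial_tF$ and $F_m$ have order 2, $D_\xi F_m$ has order 1, and $D_\xi^2F_m$ has order 0;
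* $F(x,\tau_zm,t)$ is twice differentiable in $(x,z)$, with first derivatives of order 1 and second derivatives of order 0.

**Data.** The costs $f(x,m,v)$ and $h(x,m)$ have order 2, the drift $g(x,m,v)$ has order 1, and the matrix $\sigma(x)$ is Lipschitz. The control $v$ ranges over $\mathbb R^d$, and $a=\sigma\sigma^*$ may be degenerate. Put $\mathcal A\varphi=-\frac12\operatorname{tr}(aD^2\varphi)$ and

$$H(x,m,q)=\inf_v\,[f(x,m,v)+q\cdot g(x,m,v)].$$

We assume that the infimum is attained at a function $\hat v(x,m,q)$ of order 1, and we set $G=g(x,m,\hat v)$. By the definition of $H$,

$$G(x,m,q')\cdot(q'-q)\le H(x,m,q')-H(x,m,q)\le G(x,m,q)\cdot(q'-q), \tag{1.2}$$

so $D_qH=G$. In the control problem we also assume that $H_m$ and $h_m$ exist.

**The two problems.** Let $w$ and $b$ be independent standard Wiener processes in $\mathbb R^n$ for a filtration $\mathcal F^s$. Let $\mathcal B^s$ be the filtration of $b$, and let $\beta$ be a constant.

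A *feedback* on $[t,T]$ is a function $v(x,m,s)$, which may also depend in a progressively measurable way on $b(\cdot)-b(t)$. Write $f^v=f(x,m,v(x,m,s))$, and define $g^v$ likewise. We require that $v$ be continuous in $(x,m)$, that $|v|\le C(1+|x|+\|m\|)$, and that $g^v$ be Lipschitz in $(x,m)$ for each fixed mass. The constants must not depend on $s$ or $b$. We put

$$L^v\varphi=g^v\cdot D\varphi-\mathcal A\varphi .$$

The state starts at time $t$ with law $m/m_1$, independently of the noises, and follows

$$dx=g^v(x,m(s),s)\,ds+\sigma(x)\,dw+\beta\,db,\qquad m(s)=m_1\operatorname{Law}(x(s)\mid\mathcal B^s). \tag{1.3}$$

The value function of the mean field type control problem is $V(m,t)=\inf_vJ_{m,t}(v)$, where

$$J_{m,t}(v)=\mathbb E\Big[\int_t^T\langle f^v(\cdot,m(s),s),m(s)\rangle\,ds+\langle h(\cdot,m(T)),m(T)\rangle\Big].$$

In the mean field game, an agent with costs $f,h$ takes the process $m(\cdot)$ as given. An equilibrium is a feedback that is optimal against the process $m(\cdot)$ which it generates through (1.3).

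Finally, for a smooth $U(x,m,t)$ we set

$$v_U=\hat v(x,m,DU),\qquad G_U=G(x,m,DU),\qquad L_U\varphi=G_U\cdot D\varphi-\mathcal A\varphi .$$

We call $U$ *admissible* if it is smooth and $v_U$ is a feedback. The second condition only asks that $G_U$ be Lipschitz in $(x,m)$ in the sense above.

## 2. THE MASTER EQUATION WITHOUT COMMON NOISE

### 2.1. THE EQUATIONS

When $\beta=0$, the Bellman equation is $\mathcal R_0[V]=0$ and the Master equation is $\mathcal E_0[U]=0$, where

$$\mathcal R_0[V]=\partial_tV+\big\langle H(\cdot,m,DV_m)-\mathcal AV_m,\,m\big\rangle,$$

$$\mathcal E_0[U]=\partial_tU-\mathcal AU+H(x,m,DU)+\langle L_UU_m(x,m,t),m\rangle+\kappa\int H_m(\xi,m,DU(\xi,m,t))(x)\,m(d\xi).$$

Operators inside a bracket act on the variable of integration. We take **$\kappa=1$ for control and $\kappa=0$ for games**. The terminal conditions are $V(m,T)=\langle h(\cdot,m),m\rangle$ and

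$$U(x,m,T)=h(x,m)+\kappa\int h_m(\xi,m)(x)\,m(d\xi). \tag{2.1}$$

### 2.2. ADDITION OF A POINT MASS

Let $V$ be any smooth function of $(m,t)$ for which $U=V_m$ is smooth. Fix $x$, and put $m^\varepsilon=m+\varepsilon\delta_x$ for small $\varepsilon\ge0$. By (1.1),

$$V(m^\varepsilon,t)-V(m,t)=\int_0^\varepsilon U(x,m^r,t)\,dr. \tag{2.2}$$

Differentiating this identity in $m$, in the direction $\delta_\xi$, gives

$$U(\xi,m^\varepsilon,t)-U(\xi,m,t)=\int_0^\varepsilon U_m(x,m^r,t)(\xi)\,dr. \tag{2.3}$$

By smoothness, we may differentiate (2.2) in $t$, and (2.3) twice in $\xi$, under the integral sign. Now

$$\mathcal R_0[V](m^\varepsilon,t)=\partial_tV(m^\varepsilon,t)+\varepsilon\Psi^\varepsilon(x)+\langle\Psi^\varepsilon,m\rangle,$$

where $\Psi^\varepsilon(\xi)=H(\xi,m^\varepsilon,DU(\xi,m^\varepsilon,t))-\mathcal AU(\xi,m^\varepsilon,t)$. By (2.3) and $D_qH=G$, the derivative of $\Psi^\varepsilon(\xi)$ in $\varepsilon$ is $O(1+|\xi|^2)$, uniformly for small $\varepsilon$. At $\varepsilon=0$ it equals

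$$H_m(\xi,m,DU(\xi,m,t))(x)+\big(L_UU_m(x,m,t)\big)(\xi).$$

Hence, with $\kappa=1$,

$$\frac d{d\varepsilon}\Big|_{0+}\mathcal R_0[V](m^\varepsilon,t)=\mathcal E_0[U](x,m,t). \tag{2.4}$$

The link with the two optimization problems is established below for every $\beta$, including $\beta=0$.

## 3. MEAN FIELD TYPE CONTROL WITH COMMON NOISE

### 3.1. PRELIMINARIES

For a smooth $F$ we define, with all derivatives taken at $z=0$,

$$\mathcal TF=D_zF(x,\tau_zm,t),\qquad \mathcal T^2F=\Delta_zF(x,\tau_zm,t),\qquad \Lambda F=\Delta_zF(x+z,\tau_zm,t).$$

The ordinary chain rule gives

$$\Lambda F=\Delta F+2\operatorname{div}\mathcal TF+\mathcal T^2F. \tag{3.1}$$

With common noise, the **Bellman equation** and the **Master equation** are

$$\mathcal R[V]:=\mathcal R_0[V]+\tfrac{\beta^2}2\Lambda V=0,\qquad\qquad \mathcal E[U]:=\mathcal E_0[U]+\tfrac{\beta^2}2\Lambda U=0, \tag{3.2}$$

with the same terminal conditions as before.

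Let us check that these are the equations of [1]. By (1.1), with $m_\theta=m+\theta(\tau_zm-m)$,

$$F(\tau_zm)-F(m)=\int_0^1\big\langle F_m(m_\theta)(\cdot+z)-F_m(m_\theta),\,m\big\rangle\,d\theta .$$

Therefore $\mathcal TF=\langle D_\xi F_m,m\rangle$. The equations of [1] contain a second derivative in $m$, so suppose for this comparison that

$$D_\xi F_m\text{ has a derivative in }m,\text{ whose gradient }D_\eta D_\xi F_{mm}\text{ in the new variable }\eta\text{ has order }0. \tag{3.3}$$

Differentiating $\mathcal TF(\tau_zm)=\int D_\xi F_m(\tau_zm)(\xi+z)\,m(d\xi)$ in the same way yields

$$\mathcal T^2F=\langle\Delta_\xi F_m,m\rangle+\iint\operatorname{tr}D_\eta D_\xi F_{mm}\;m(d\xi)\,m(d\eta).$$

If $m$ has a smooth, rapidly decreasing density, integration by parts turns these formulas into

$$\mathcal TF=-\int F_m\,Dm\,d\xi,\qquad \mathcal T^2F=\int F_m\,\Delta m\,d\xi+\iint F_{mm}(\xi,\eta)\,Dm(\xi)\cdot Dm(\eta)\,d\xi\,d\eta .$$

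By (3.1), $\mathcal R[V]=0$ is then [1, (3.9)]. Likewise $\mathcal E[U]=0$ is [1, (3.12)] for $\kappa=1$ and [1, (4.6)] for $\kappa=0$. Condition (3.3) is not needed in Propositions 1–5.

### 3.2. THE CONDITIONAL LAW

Fix a path of $b$, and put $z(s)=\beta(b(s)-b(t))$. Since $w$ and $b$ are independent, (1.3) is solved by $x=y+z$ and $m(s)=\tau_{z(s)}p(s)$, where

$$dy=g^v(y+z(s),\tau_{z(s)}p(s),s)\,ds+\sigma(y+z(s))\,dw,\qquad p(s)=m_1\operatorname{Law}(y(s)).$$

This is a McKean–Vlasov equation with Lipschitz coefficients and no common noise. We use its standard properties, which follow from Picard iteration and Gronwall's lemma [9, Vol. I, Section 4.2]. It has a unique solution, and $p(s)$ is continuous in $s$ and adapted to $b$. For initial measures $m,m'$ of equal mass,

$$\sup_s\|p(s)\|\le C\big(1+\|m\|+\sup_s|z(s)|\big),\qquad W_2(p(s),p'(s))\le C\,W_2(m,m').$$

By uniqueness, the solution can be restarted from $m(s)$ at time $s$. By the two estimates and dominated convergence, $J_{m,t}(v)$ is continuous in $m$ for a fixed mass, and has quadratic growth.

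For the fixed path, apply Itô's formula to $\varphi(y)$ and take the expectation. For every $\varphi\in C^2$ with bounded second derivatives,

$$\langle\varphi,p(r')-p(r)\rangle=\int_r^{r'}\big\langle L^v[\varphi(\cdot-z(s))],\,m(s)\big\rangle\,ds. \tag{3.4}$$

Since (3.4) holds path by path, *the test function may depend on the future of $b$*. This is what makes the next proof short.

**Proposition 1.** *Let $F$ be smooth, and let $m(\cdot)$ be generated by a feedback $v$. On a subinterval of $[t,T]$, let $X$ be an $\mathcal F^s$-adapted process with a square integrable initial value, satisfying $dX=\alpha\,ds+\sigma(X)\,dw+\beta\,db$ with $\mathbb E\int|\alpha|^2ds<\infty$. Then*

$$\begin{aligned}dF(X(s),m(s),s)={}&\Big[\partial_tF+\alpha\cdot DF-\mathcal AF+\tfrac{\beta^2}2\Lambda F+\langle L^vF_m,m(s)\rangle\Big]ds\\&+DF\cdot\sigma\,dw+\beta\,(DF+\mathcal TF)\cdot db,\end{aligned} \tag{3.5}$$

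*and the stochastic integrals are martingales.*

*Proof.* Take a partition of the time interval. On each cell $[r,r']$, split the increment of $F(X,\tau_zp,s)$ into two moves.

First move $(X,z,s)$, keeping $p$ at its $\mathcal F^r$-measurable value $p(r)$. Itô's formula in $\mathbb R^{2n}$ and (3.1) give every term of (3.5) except the one containing $F_m$. These terms are evaluated at $\tau_{z(s)}p(r)$ in place of $m(s)$.

Then move $p$ from $p(r)$ to $p(r')$. By (1.1), the increment is $\langle\varphi,p(r')-p(r)\rangle$, where

$$\varphi(\xi)=\int_0^1F_m\Big(X(r'),\,\tau_{z(r')}\big[(1-\theta)p(r)+\theta p(r')\big],\,r'\Big)(\xi+z(r'))\,d\theta .$$

It therefore equals the right side of (3.4).

Sum over the cells and let the mesh tend to zero. For each $s$, the measure $\tau_{z(s)}p(r)$ tends to $m(s)$. Also $\varphi(\cdot-z(s))$ tends to $F_m(X(s),m(s),s)$, together with its first two derivatives. With the growth bounds on these derivatives, it follows that every integrand converges to the corresponding one in (3.5).

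The variable $\rho=1+\sup_s(|X|+|z|+\|p\|)$ is square integrable. The $ds$ integrands are bounded by $C\rho(\rho+|\alpha|)$, and the stochastic integrands by $C\rho^2$. Dominated convergence and the $L^1$ Burkholder–Davis–Gundy inequality give both (3.5) and the martingale property. ∎

### 3.3. BELLMAN EQUATION

**Proposition 2.** *Let $W(m,t)$ be smooth, with $W_m$ admissible and $W(m,T)=\langle h(\cdot,m),m\rangle$. Then $W=V$ if and only if $\mathcal R[W]=0$. In that case the feedback $v_{W_m}$ is optimal.*

*Proof.* Let $F(m,t)$ be smooth and let $v$ be a feedback. Since $f^v+q\cdot g^v\ge H(x,m,q)$, Proposition 1 gives

$$\mathbb E\Big[\int_t^s\langle f^v,m(r)\rangle\,dr+F(m(s),s)\Big]\ge F(m,t)+\mathbb E\int_t^s\mathcal R[F](m(r),r)\,dr, \tag{3.6}$$

with equality if $v=\hat v(x,m,DF_m)$. Taking $s=T$, we see that

$$\mathcal R[F]\ge0\ \text{ and }\ F(\cdot,T)=V(\cdot,T)\qquad\Longrightarrow\qquad F\le V. \tag{3.7}$$

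If $\mathcal R[W]=0$, then $W\le V$, and the case of equality gives $W(m,t)=J_{m,t}(v_{W_m})$. So $W=V$ and this feedback is optimal.

Conversely, suppose that $W=V$, and put $U=V_m$. By continuity it suffices to consider $t<T$.

*We show that $\mathcal R[V]\ge0$.* Fix $(m,t)$ and $s\in(t,T)$. On measures of mass $m_1$, the function $V(\cdot,s)$ is the infimum of the continuous functions $J_{\cdot,s}(v)$. A sequence $v_1,v_2,\dots$ suffices to produce this infimum. Indeed, for each rational $c$, countably many of the open sets $\{J_{\cdot,s}(v)<c\}$ cover $\{V(\cdot,s)<c\}$.

Use $v_U$ until time $s$. Then switch to the first of $v_1,\dots,v_k$ that minimizes $J_{m(s),s}(v_j)$. There are finitely many choices, so this is a feedback. The increments of $b$ after $s$ are independent of $\mathcal B^s$, so

$$V(m,t)\le\mathbb E\Big[\int_t^s\langle f^{v_U},m(r)\rangle\,dr+\min_{j\le k}J_{m(s),s}(v_j)\Big].$$

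As $k\to\infty$, the minimum decreases to $V(m(s),s)$. Monotone convergence and the case of equality in (3.6) give $\mathbb E\int_t^s\mathcal R[V](m(r),r)\,dr\ge0$. Divide by $s-t$ and let $s\downarrow t$.

*We show that $\mathcal R[V]\le0$.* Otherwise $\mathcal R[V]\ge c>0$ near some point with $t<T$. By the description of the topology of $\mathcal M$, we can choose a bump function

$$\chi(m,t)=\psi\big(t,\|m\|^2,m_1,\langle\varphi_1,m\rangle,\dots,\langle\varphi_k,m\rangle\big),\qquad \psi,\varphi_i\in C_c^\infty,$$

with the following properties. It is positive at that point and vanishes at time $T$, and $\mathcal R[V]\ge c$ on the set $S$ where the argument of $\psi$ lies in its support.

Since $\|m\|$ is bounded on $S$, the function $\chi$ is smooth. For the same reason, (1.2) gives $|\mathcal R[V+\varepsilon\chi]-\mathcal R[V]|\le C\varepsilon$ on $S$ for $0<\varepsilon\le1$. Off $S$ we have $\mathcal R[V+\varepsilon\chi]=\mathcal R[V]\ge0$. Thus (3.7) applies to $V+\varepsilon\chi$ for small $\varepsilon>0$. It gives $V+\varepsilon\chi\le V$, a contradiction. ∎

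### 3.4. MASTER EQUATION

**Proposition 3.** *Suppose that the value function $V$ is smooth and that $U=V_m$ is admissible. Then $U$ solves the Master equation $\mathcal E[U]=0$ with the terminal condition (2.1), for $\kappa=1$.*

*Proof.* Let $m^\varepsilon=m+\varepsilon\delta_x$. Since $\tau_zm^\varepsilon=\tau_zm+\varepsilon\delta_{x+z}$, identity (2.2) gives

$$V(\tau_zm^\varepsilon,t)-V(\tau_zm,t)=\int_0^\varepsilon U(x+z,\tau_zm^r,t)\,dr .$$

Applying $\Delta_z$ at $z=0$, we obtain

$$\Lambda V(m^\varepsilon,t)-\Lambda V(m,t)=\int_0^\varepsilon\Lambda U(x,m^r,t)\,dr .$$

Together with (2.4), this shows that $\mathcal E[U](x,m,t)$ is the right derivative of $\mathcal R[V](m^\varepsilon,t)$ at $\varepsilon=0$. It vanishes by Proposition 2. Differentiating $V(m^\varepsilon,T)=\langle h(\cdot,m^\varepsilon),m\rangle+\varepsilon h(x,m^\varepsilon)$ gives (2.1). ∎

### 3.5. THE STOCHASTIC HJB-FP SYSTEM

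In this subsection $\kappa$ is either 0 or 1. Let $U$ be admissible, and let $m(\cdot)$ be generated by $v_U$ from $(m,t)$. Put

$$u(x,s)=U(x,m(s),s).$$

Proposition 1, applied to $F=\langle\varphi,m\rangle$ with $\varphi\in C_c^\infty$, is the weak form of the Fokker–Planck equation

$$dm+\Big(\mathcal A^*m-\tfrac{\beta^2}2\Delta m+\operatorname{div}\big(G(x,m,Du)\,m\big)\Big)ds+\beta\,Dm\cdot db=0. \tag{3.8}$$

The stochastic HJB equation of [1] is

$$\begin{aligned}-du+\Big(\mathcal Au&-\tfrac{\beta^2}2\Delta u+\beta^2\operatorname{div}B\Big)ds\\&=\Big(H(x,m,Du)+\kappa\int H_m(\xi,m,Du(\xi))(x)\,m(d\xi)\Big)ds+\beta B\cdot db .\end{aligned} \tag{3.9}$$

It is understood in integral form for each $x$. The field $B(x,s)$ is progressively measurable for $\mathcal B^s$ and is $C^1$ in $x$. The terminal value is the right side of (2.1), evaluated at $m(T)$.

**Proposition 4.** *Let $U$ be admissible and satisfy (2.1). Then $\mathcal E[U]=0$ if and only if, for every initial pair $(m,t)$, the processes $u,m$ solve (3.8), (3.9) with some field $B$. One may take $B(x,s)=-\mathcal TU(x,m(s),s)$.*

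*Proof.* Take this $B$. Apply Proposition 1 to the function $(m,t)\mapsto U(x,m,t)$, in which $x$ is a fixed parameter:

$$du=\Big[\partial_tU+\langle L_UU_m,m(s)\rangle+\tfrac{\beta^2}2\mathcal T^2U\Big]ds-\beta B\cdot db .$$

By (3.1), $\mathcal T^2U=\Lambda U-\Delta u+2\operatorname{div}B$. Hence the right side of (3.9) minus its left side is exactly $\mathcal E[U](x,m(s),s)\,ds$. This proves the direct implication.

Conversely, suppose that (3.9) holds with a field $B'$. The martingale part of $u(x,\cdot)$ is unique. So, for almost every $(s,\omega)$, we have $\beta B'=\beta B$ at all rational $x$, and then at all $x$ by continuity. Thus (3.9) also holds with $B$. It follows that $\mathcal E[U](x,m(s),s)=0$ for almost every $(s,\omega)$, and we let $s\downarrow t$. ∎

## 4. MEAN FIELD GAMES WITH COMMON NOISE

### 4.1. THE MODEL

An agent faces a given process $m(\cdot)$ and starts from $x$ at time $s$. He chooses a progressively measurable control $\nu$ with $\mathbb E\int|\nu|^2dr<\infty$, together with an adapted solution of

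$$dX=g(X,m(r),\nu(r))\,dr+\sigma(X)\,dw+\beta\,db,\qquad X(s)=x.$$

Every feedback provides such a pair. His cost is

$$j_{x,s}(\nu)=\mathbb E^{\mathcal B^s}\Big[\int_s^Tf(X(r),m(r),\nu(r))\,dr+h(X(T),m(T))\Big].$$

### 4.2. THE MASTER EQUATION

**Proposition 5.** *Let $\kappa=0$, and let $U$ be admissible with $U(x,m,T)=h(x,m)$. For each $(m,t)$, let $m(\cdot)$ be generated by $v_U$, and put $u(x,s)=U(x,m(s),s)$. The following are equivalent.*

1. *$U$ solves the Master equation $\mathcal E[U]=0$.*
2. *For every $(m,t)$, the processes $u,m$ solve the HJB-FP system (3.8), (3.9) with some field $B$.*
3. *For every $(m,t)$, $x$ and $s\ge t$, the least cost of an agent facing $m(\cdot)$ is $u(x,s)$, and $v_U$ attains it. Thus $v_U$ is an equilibrium and $U$ is its value.*

*Proof.* Statements 1 and 2 are equivalent by Proposition 4. For any control, linear growth and Gronwall's lemma show that $\alpha=g(X,m,\nu)$ is square integrable. Proposition 1 then gives

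$$j_{x,s}(\nu)-u(x,s)=\mathbb E^{\mathcal B^s}\int_s^T\Big(\mathcal E[U]+\big[f+DU\cdot g-H(X,m,DU)\big]\Big)dr, \tag{4.1}$$

with all functions evaluated along $(X(r),m(r),\nu(r),r)$. The square bracket is nonnegative, and it vanishes for the feedback $v_U$. So 1 implies 3.

Assume 3, and let the agent use $v_U$. By (4.1),

$$\Phi(x,m,t):=\mathbb E\int_t^T\mathcal E[U](X(r),m(r),r)\,dr=0$$

for every starting point $(x,m,t)$. Restarting the pair $(X,m)$ at time $s$, we get

$$\mathbb E\int_t^s\mathcal E[U](X(r),m(r),r)\,dr=\Phi(x,m,t)-\mathbb E\,\Phi(X(s),m(s),s)=0 .$$

Divide by $s-t$ and let $s\downarrow t$. This proves 1. ∎

This completes the proof of the three assertions listed in the introduction.

### 4.3. REMARKS ON EARLIER APPROACHES

The equations, and the idea of differentiating the Bellman equation, come from [1]. The Bellman equation for $\beta=0$ is also due to Laurière and Pironneau [13]. Carmona and Delarue [8] independently obtained the Master equation of games from a decoupling field. The devices used above are known. Our contribution is to combine them so that the heavier tools drop out, as follows.

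*Translations.* The change of variable $y=x-\beta b$ appears in [1, Section 3.2], where it serves to write down the stochastic Fokker–Planck equation. It is used systematically in [7]. The Laplacian along translations appears in [2, (2.15)], and it is the trace of the partial Hessian of [3]. Closest in spirit are Bertucci and Meynard [5, Section 5], who add a translation variable to remove the second derivative in $m$ from the Master equation. Here the moving frame is used to derive the equation and to justify each step.

*The chain rule.* Itô's formula for conditional laws is proved in [9, Vol. II] by approximation with particles. The simplest proof we know is that of Fadle, Talbi and Touzi [11]. It uses a second derivative in $m$, a conditionally independent copy of the state, and a limit theorem for weighted quadratic variations. Proposition 1 needs none of these. It applies the telescoping argument of Talbi, Touzi and Zhang [16] for deterministic flows, path by path, and splits each increment as in the classical proof of the Itô–Wentzell formula. The formula of [11] covers general continuous semimartingales, while ours uses the additive form of the noise in [1].

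*Dynamic programming.* The usual rigorous route to the Bellman equation goes through the dynamic programming principle [15, 10]. Proposition 2 uses only a choice among finitely many feedbacks, followed by a bump. The reduction to countably many controls is in the spirit of Bouchard and Touzi [6]. The bump is that of Perron's method [12], which Bayraktar and Sîrbu [4] used to avoid dynamic programming in finite dimension.

*Differentiation and verification.* In [1], the common noise terms are differentiated one at a time. This requires a third derivative of $V$ in $m$ and its symmetries. Proposition 3 replaces that computation by the identity $\tau_z\delta_x=\delta_{x+z}$. Likewise, (4.1) avoids Kunita's formula, because the random fields produced by the Master equation have the form $U(x,m(s),s)$. We do not discuss other solutions of (3.9), or the variational argument of [1, Section 3.5]; neither involves the Master equation.

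## 5. THE LINEAR QUADRATIC CASE

Our hypotheses cover the examples of [1, Section 5]. Let $\sigma$ be constant, put $y=\langle\xi,m\rangle$, and take

$$f=\tfrac12\big[x^*Qx+v^*Rv+(x-Sy)^*\bar Q(x-Sy)\big],\qquad g=Ax+\bar Ay+Bv,$$

$$h=\tfrac12\big[x^*Q_Tx+(x-S_Ty)^*\bar Q_T(x-S_Ty)\big].$$

Here $B$ is a matrix, $Q,\bar Q,Q_T,\bar Q_T,R$ are symmetric, and $R>0$. With $P$ and $\Gamma$ symmetric, consider

$$U=\tfrac12x^*P(t)x+x^*\Sigma(t,m_1)y+\tfrac12y^*\Gamma(t,m_1)y+\mu(t,m_1). \tag{5.1}$$

A translation sends $(x,y)$ to $(x+z,y+m_1z)$, so $\Lambda U=\operatorname{tr}(P+2m_1\Sigma+m_1^2\Gamma)$. Put $\Theta=BR^{-1}B^*$ and $M=A-\Theta P+m_1(\bar A-\Theta\Sigma)$. Then

$$\langle L_UU_m,m\rangle=(\Sigma^*x+\Gamma y)^*My,\qquad \int H_m(\xi,m,DU(\xi))(x)\,m(d\xi)=x^*Ey,$$

where $E=m_1S^*\bar QS-S^*\bar Q+\bar A^*(P+m_1\Sigma)$. The Master equation reduces to

$$\begin{aligned}
&\dot P+PA+A^*P-P\Theta P+Q+\bar Q=0,\\
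&\dot\Sigma+\Sigma M+(A-\Theta P)^*\Sigma+P\bar A-\bar QS+\kappa E=0,\\
&\dot\Gamma+\Gamma M+M^*\Gamma+S^*\bar QS-\Sigma^*\Theta\Sigma+\Sigma^*\bar A+\bar A^*\Sigma=0,\\
&\dot\mu+\tfrac12\operatorname{tr}(aP)+\tfrac{\beta^2}2\operatorname{tr}(P+2m_1\Sigma+m_1^2\Gamma)=0 .
\end{aligned} \tag{5.2}$$

At time $T$, condition (2.1) reads

$$P=Q_T+\bar Q_T,\qquad \Sigma=-\bar Q_TS_T+\kappa\big(m_1S_T^*\bar Q_TS_T-S_T^*\bar Q_T\big),\qquad \Gamma=S_T^*\bar Q_TS_T,\qquad \mu=0 .$$

A solution on $[0,T]$ for $m_1=1$ extends smoothly to nearby values of the parameter $m_1$. Moreover $G_U$ is linear in $(x,y)$. We have obtained the following.

**Proposition 6.** *Suppose that (5.2), with these terminal values, has a solution on $[0,T]$ for $m_1=1$. Then, for $I$ small enough, the function (5.1) is admissible and solves the Master equation with the terminal condition (2.1).*

## 6. THE NASH SYSTEM FOR FINITELY MANY PLAYERS

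The operator $\Lambda$ also shortens the comparison with the game of $N\ge2$ players in [1, Section 6]. Put $K=N-1$ and $m^i=\frac1K\sum_{j\ne i}\delta_{x^j}$. The Nash system is $\mathcal N^i=0$, with terminal values $h(x^i,m^i)$, where

$$\begin{aligned}\mathcal N^i={}&\partial_tu^i+\tfrac12\sum_j\operatorname{tr}\big(a(x^j)D^2_{x^j}u^i\big)+\tfrac{\beta^2}2\sum_{j,k}\operatorname{tr}D^2_{x^jx^k}u^i\\&+\sum_{j\ne i}D_{x^j}u^i\cdot G(x^j,m^j,D_{x^j}u^j)+H(x^i,m^i,D_{x^i}u^i).\end{aligned}$$

An estimate of the following kind was proved on the torus in [7], using the same formulas for the derivatives in $x^j$.

**Proposition 7.** *Let $U$ be an admissible solution of the Master equation and of (2.1), with $\kappa=0$, and suppose that $U$ satisfies (3.3). Then the functions $u^i=U(x^i,m^i,t)$ have the required terminal values, and*

$$\begin{aligned}\mathcal N^i={}&\frac1{2K^2}\sum_{j\ne i}\operatorname{tr}\big(a(x^j)\,D_\eta D_\xi U_{mm}(x^i,m^i,t)(x^j,x^j)\big)\\&+\frac1K\sum_{j\ne i}D_\xi U_m(x^i,m^i,t)(x^j)\cdot\big[G_U(x^j,m^j,t)-G_U(x^j,m^i,t)\big].\end{aligned} \tag{6.1}$$

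*In particular, $|\mathcal N^i|\le C(1+|x^i|^2+\|m^i\|^2)\,N^{-1/2}$. If $G_U$ is Lipschitz in $m$ for the distance $W_1$, the rate is $N^{-1}$.*

*Proof.* Let $j\ne i$. Moving $x^j$ by $e$ changes $m^i$ by $(\delta_{x^j+e}-\delta_{x^j})/K$. Apply (1.1), first to $U$ and then to $D_\xi U_m$. With derivatives evaluated at $(x^i,m^i,t)$, this gives

$$D_{x^j}u^i=\frac1KD_\xi U_m(x^j),\qquad D^2_{x^j}u^i=\frac1KD^2_\xi U_m(x^j)+\frac1{K^2}D_\eta D_\xi U_{mm}(x^j,x^j).$$

Moving all the players by $z$ replaces $(x^i,m^i)$ by $(x^i+z,\tau_zm^i)$. Hence $\sum_{j,k}\operatorname{tr}D^2_{x^jx^k}u^i=\Lambda U(x^i,m^i,t)$. Subtracting $\mathcal E[U](x^i,m^i,t)=0$ from $\mathcal N^i$ leaves (6.1). The bounds follow from the growth conditions and from $W_k(m^i,m^j)\le K^{-1/k}|x^i-x^j|$ for $k=1,2$. ∎

**Remark 8.** At the end of [1, Section 6], the reduction is said to be exact when $\sigma=0$. This overlooks the second sum in (6.1). Take $n=1$, $\sigma=0$, $g=v$, $f=v^2/2$ and $h=(x-y/m_1)^2/2$. Then $U=P(t)h$, with $P(t)=1/(1+T-t)$, solves the Master equation. Yet for two players $\mathcal N^1=-P^2(x^1-x^2)^2$.

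## REFERENCES

[1] A. Bensoussan, J. Frehse, S. C. P. Yam, *The Master equation in mean field theory*, J. Math. Pures Appl. 103 (2015). Equation numbers refer to arXiv:1404.4150.

[2] A. Bensoussan, J. Frehse, S. C. P. Yam, *On the interpretation of the Master equation*, arXiv:1503.07754.

[3] E. Bayraktar, I. Ekren, X. Zhang, *Comparison of viscosity solutions for a class of second-order PDEs on the Wasserstein space*, Comm. Partial Differential Equations (2025).

[4] E. Bayraktar, M. Sîrbu, *Stochastic Perron's method for Hamilton–Jacobi–Bellman equations*, arXiv:1212.2170.

[5] C. Bertucci, C. Meynard, *A study of common noise in mean field games*, arXiv:2412.12741.

[6] B. Bouchard, N. Touzi, *Weak dynamic programming principle for viscosity solutions*, SIAM J. Control Optim. 49 (2011).

[7] P. Cardaliaguet, F. Delarue, J.-M. Lasry, P.-L. Lions, *The Master Equation and the Convergence Problem in Mean Field Games*, Ann. of Math. Studies 201, Princeton, 2019; arXiv:1509.02505.

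[8] R. Carmona, F. Delarue, *The Master equation for large population equilibriums*, arXiv:1404.4694.

[9] R. Carmona, F. Delarue, *Probabilistic Theory of Mean Field Games with Applications*, Vols. I and II, Springer, 2018.

[10] M. F. Djete, D. Possamaï, X. Tan, *McKean–Vlasov optimal control: the dynamic programming principle*, arXiv:1907.08860.

[11] A. Fadle, M. Talbi, N. Touzi, *Itô and Itô–Wentzell chain rule for flows of conditional laws of continuous semimartingales: an easy approach*, arXiv:2404.11010.

[12] H. Ishii, *Perron's method for Hamilton–Jacobi equations*, Duke Math. J. 55 (1987).

[13] M. Laurière, O. Pironneau, *Dynamic programming for mean-field type control*, C. R. Math. Acad. Sci. Paris 352 (2014).

[14] P.-L. Lions, Lectures on mean field games, Collège de France.

[15] H. Pham, X. Wei, *Dynamic programming for optimal control of stochastic McKean–Vlasov dynamics*, arXiv:1604.04057.

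[16] M. Talbi, N. Touzi, J. Zhang, *Dynamic programming equation for the mean field optimal stopping problem*, SIAM J. Control Optim. 61 (2023), 2140–2164.
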